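# Optimal Sensing and Communication of Parallel Gaussian Sources with Arbitrary Sensing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor measures $K$ classes of independent Gaussian sources, pays a fixed energy for each sample, and describes its measurements to a destination. Liu, Simeone and Erkip found the distortion-minimizing allocation of a sensing energy budget and a rate budget when larger variances come with lower sensing costs. This paper removes that assumption. For arbitrary variances, costs and budgets, an optimal allocation is given in closed form in terms of the Lambert $W$ function, and elementary functions are shown not to suffice. The allocation can be computed with $O(K\log K)$ expected arithmetic operations and function evaluations. For distinct variances and positive costs, the earlier rule is optimal at all budgets exactly when the cost per unit variance is ordered oppositely to the variance. The solution extends to Gaussian vector sources with finitely many linear measurement modes scheduled in advance. When sensing and transmission share one energy budget, the optimum is obtained for all budgets, positive costs and noise variances, up to one monotone scalar equation for the price of energy.

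**Index Terms.** Wireless sensor networks, sensing cost, rate-distortion theory, reverse water-filling, Lambert $W$ function.

## I. Introduction

A battery-powered sensor spends energy on acquiring its data as well as on sending them. If the battery cannot pay for every sample, the sensor must choose which sources to measure and how finely to describe them. The two choices interact. At low rates, the few available bits are best spent on sources of large variance. At high rates, measured samples are reproduced almost perfectly, and what matters is the variance captured per unit of sensing energy.

Liu, Simeone and Erkip [1] formulated this problem for parallel Gaussian sources. Their main result [1, Prop. 1] solves it when sources with larger variances are cheaper to sense, in which case the two preferences agree. For arbitrary costs, they regarded an analytical solution as out of reach and solved a perturbed problem numerically.

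### A. Contributions

We solve the *separate sensing/communication* problem of [1], which has an energy budget and a rate budget, without any ordering assumption (Proposition 1). Classes are sensed according to a priority list that depends on the reverse water level. Any two classes exchange places at most once, at a level that we find explicitly. The optimum then follows from finitely many rate thresholds, and no Lagrange multiplier remains to be determined.

We also describe the structure of the solution.

- For distinct variances and positive costs, we find the exact range of validity of [1, Prop. 1] (Corollary 1).
- For generic parameters, there are exactly $2K+3I$ operating regimes, where $I$ is the number of pairs of classes on which the two preferences disagree (Proposition 2).
- The optimal distortion is not piecewise elementary in the variances, even for two sources (Corollary 2).
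- An exact optimum can be found with $O(K\log K)$ expected operations, counting an evaluation of $\exp$, $\ln$ or $W$ as one operation (Proposition 3).

Proposition 4 extends the solution to sources with correlated components and a finite menu of noisy linear measurements, scheduled in advance.

For the *joint sensing/communication* problem, [1] assumes that variances, costs and noise variances are all ordered. With positive costs, it gives structural properties and a solution for large budgets. We give the solution for all budgets and arbitrary positive parameters, as a function of one energy price (Proposition 5).

### B. Related Work

The closest subsequent work is that of Orhan, Gündüz and Erkip [2]. They derive optimality conditions for time-varying Gaussian sources under delay and buffer constraints, with a sampling cost common to all time slots. Fractional sampling of two correlated sources is studied in [3]. Sampling and rate constraints are combined for Gaussian processes in [4] and for subsets of source components in [5], [6]. To our knowledge, the unordered problem of [1] has not been solved explicitly before.

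Several of our tools are known. Pricing one resource and assigning the other by sorting is used for CDMA scheduling by Subramanian, Berry and Agrawal [7]. They also obtain solutions with at most two partial allocations, and find the price by a numerical search. Priority curves that cross at most once appear in Tse's treatment of parallel broadcast channels [8]. The sorting step is Dantzig's fractional knapsack rule [9], and our algorithm combines randomized selection with Megiddo's parametric search [10]. The stationarity conditions that we solve for the joint problem are written down in [1, App. B], and their solution resembles the glue-pouring allocation of [11].

Section II states the two problems. Sections III and IV treat the separate and the joint problem, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

There are $K$ classes of mutually independent memoryless Gaussian sources. Class $k$ contains $q_k$ sources, each with variance $\sigma_k^2>0$ and sensing cost $\epsilon_k\ge0$ per sample. No order is imposed, and variances may coincide. Rates are in nats.

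If a fraction $\theta_k$ of a source is sensed and described at rate $R_k$, its mean squared error is $\sigma_k^2f(\theta_k,R_k)$, where
$$f(\theta,r)=1-\theta+\theta e^{-2r/\theta}\quad(\theta>0),\qquad f(0,r)=1 .$$
Since $f$ is convex, sources in one class can be treated alike [1].

### A. Separate Sensing/Communication

Given $E>0$ and $R>0$, let $\Theta(E)=\{\boldsymbol\theta\in[0,1]^K:\sum_kq_k\epsilon_k\theta_k\le E\}$. The problem is
$$D^*(E,R)=\min\Big\{\sum_kq_k\sigma_k^2f(\theta_k,R_k):\ \boldsymbol\theta\in\Theta(E),\ R_k\ge0,\ \sum_kq_kR_k\le R\Big\}.\tag{1}$$

### B. Joint Sensing/Communication

Each source of class $k$ is sent with power $P_k\ge0$ over its own complex Gaussian channel. The channel has noise variance $N_k>0$ and $\tau>0$ uses per source sample. Given $B>0$, the problem is
$$\min_{\boldsymbol\theta\in[0,1]^K,\ \mathbf P\ge\mathbf 0}\ \sum_kq_k\sigma_k^2f\big(\theta_k,\tau\ln(1+P_k/N_k)\big)\quad\text{subject to}\quad\sum_kq_k(\epsilon_k\theta_k+\tau P_k)\le B.\tag{2}$$

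## III. Separate Sensing and Communication

For a variance $s>0$ and a water level $\lambda>0$, define the net gain of a sensed sample as
$$g(s,\lambda)=\max_{r\ge0}\big[s(1-e^{-2r})-2\lambda r\big]=\begin{cases}s-\lambda-\lambda\ln(s/\lambda),&\lambda<s,\\0,&\lambda\ge s.\end{cases}\tag{3}$$
The unique maximizer is $\ell(s,\lambda)=\frac12(\ln(s/\lambda))^+$. The function $g$ is convex in $\lambda$, with derivative $-2\ell$. Where $s>\lambda$, it is positive and strictly increasing in $s$.

Write $g_k(\lambda)=g(\sigma_k^2,\lambda)$ and $\ell_k(\lambda)=\ell(\sigma_k^2,\lambda)$. Taking $r=R_k/\theta_k$ in (3), and checking $\theta_k=0$ directly, gives
$$\sigma_k^2f(\theta_k,R_k)\ \ge\ \sigma_k^2-\theta_kg_k(\lambda)-2\lambda R_k,\tag{4}$$
with equality if and only if $R_k=\theta_k\ell_k(\lambda)$.

The function $\lambda(1+\ln(v/\lambda))$ increases from $0$ to $v$ on $(0,v]$. For $0<u\le v$, it therefore equals $u$ at exactly one point of this interval, namely
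$$\omega(u,v)=\frac{-u}{W_{-1}\big(-u/(ev)\big)}.\tag{5}$$
Here $W_{-1}(\xi)$ is the solution $w\le-1$ of $we^w=\xi$ [12]. To verify (5), note that $y=u/\lambda=1+\ln(v/\lambda)\ge1$ satisfies $ye^{-y}=u/(ev)$.

### A. The Arbitrary Variance/Cost Case

Class $k$ is *active* at level $\lambda$ if $\lambda<\sigma_k^2$. Its cost per unit of net gain is then $c_k(\lambda)=\epsilon_k/g_k(\lambda)$. We call $(i,j)$ an *inversion* if
$$\sigma_i^2>\sigma_j^2\qquad\text{and}\qquad\epsilon_i/\sigma_i^2>\epsilon_j/\sigma_j^2>0,$$
and denote the number of inversions by $I$.

**Lemma 1.** Let $\sigma_i^2\ge\sigma_j^2$.

1. If $(i,j)$ is not an inversion, then $c_i-c_j$ has constant sign, possibly zero, on $(0,\sigma_j^2)$. The sign is negative if $\sigma_i^2>\sigma_j^2$ and $\epsilon_j>0$.
2. If $(i,j)$ is an inversion, then
$$\lambda_{ij}=\omega(u,v),\qquad u=\frac{\epsilon_i\sigma_j^2-\epsilon_j\sigma_i^2}{\epsilon_i-\epsilon_j},\qquad\ln v=\frac{\epsilon_i\ln\sigma_j^2-\epsilon_j\ln\sigma_i^2}{\epsilon_i-\epsilon_j}\tag{6}$$
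is well defined and lies in $(0,\sigma_j^2)$. We have $c_i>c_j$ on $(0,\lambda_{ij})$ and $c_i<c_j$ on $(\lambda_{ij},\sigma_j^2)$. Moreover, $\epsilon_i\ell_j(\lambda_{ij})>\epsilon_j\ell_i(\lambda_{ij})$.

*Proof:* On $(0,\sigma_j^2)$, the difference $c_i-c_j$ has the sign of
$$\Delta=\epsilon_ig_j-\epsilon_jg_i=(\epsilon_i-\epsilon_j)g_j-\epsilon_j(g_i-g_j).$$
If $\epsilon_j=0$ or $\sigma_i^2=\sigma_j^2$, the last term vanishes and the sign is constant. Otherwise $\epsilon_j(g_i-g_j)>0$, so $\Delta<0$ whenever $\epsilon_i\le\epsilon_j$.

It remains to consider $\sigma_i^2>\sigma_j^2$ and $\epsilon_i>\epsilon_j>0$. By (3),
$$\Delta(\lambda)=(\epsilon_i-\epsilon_j)\big[u-\lambda(1+\ln(v/\lambda))\big].$$
This function is strictly convex, with $\Delta(0^+)=(\epsilon_i-\epsilon_j)u$ and $\Delta(\sigma_j^2)=-\epsilon_jg_i(\sigma_j^2)<0$. If $(i,j)$ is not an inversion, then $u\le0$ and $\Delta<0$ throughout.

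If $(i,j)$ is an inversion, then $u>0$. Hence $\Delta$ has exactly one zero $\lambda_0$ in $(0,\sigma_j^2)$, and $\Delta'(\lambda_0)<0$. We have
$$\Delta'=-(\epsilon_i-\epsilon_j)\ln(v/\lambda)=-2(\epsilon_i\ell_j-\epsilon_j\ell_i).$$
The first expression gives $\lambda_0<v$, so $u<v$ and $\lambda_0=\omega(u,v)$. The second gives the last claim. ∎

Let $\lambda_1>\dots>\lambda_M$ be the distinct values among the $\sigma_k^2$ and the $\lambda_{ij}$, so that $M\le K+I$. Set $\lambda_{M+1}=0$ and $\mathcal J_p=(\lambda_{p+1},\lambda_p)$.

For $\lambda\in\mathcal J_p$, list the active classes by increasing $c_k(\lambda)$, breaking ties by label. By Lemma 1, the list depends only on $p$. Let $e_k^{(p)}$ be the sum of $q_j\epsilon_j$ over the classes $j$ listed before $k$. For active classes, set
$$\theta_k^{(p)}=\min\Big\{1,\frac{(E-e_k^{(p)})^+}{q_k\epsilon_k}\Big\},\tag{7}$$
with $\theta_k^{(p)}=1$ if $\epsilon_k=0$. For inactive classes, set $\theta_k^{(p)}=0$. Finally, define
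$$\rho(\boldsymbol\theta,\lambda)=\sum_kq_k\theta_k\ell_k(\lambda),\qquad a_p=\rho(\boldsymbol\theta^{(p)},\lambda_p),\qquad b_p=\rho(\boldsymbol\theta^{(p)},\lambda_{p+1}),\tag{8}$$
with $b_M=\infty$.

**Proposition 1.** For any variances $\sigma_k^2>0$, costs $\epsilon_k\ge0$ and budgets $E,R>0$, we have
$$0=a_1<b_1\le a_2<b_2\le\dots\le a_M<b_M=\infty,$$
and an optimal solution of (1) is as follows.

1. If $a_p\le R\le b_p$, take $\boldsymbol\theta^*=\boldsymbol\theta^{(p)}$ and
$$\lambda^*=\exp\left(\frac{\sum_kq_k\theta_k^*\ln\sigma_k^2-2R}{\sum_kq_k\theta_k^*}\right).\tag{9}$$
2. If $b_p<R<a_{p+1}$, take $\lambda^*=\lambda_{p+1}$ and
$$\boldsymbol\theta^*=\frac{a_{p+1}-R}{a_{p+1}-b_p}\,\boldsymbol\theta^{(p)}+\frac{R-b_p}{a_{p+1}-b_p}\,\boldsymbol\theta^{(p+1)}.\tag{10}$$

In both cases,
$$R_k^*=\theta_k^*\ell_k(\lambda^*),\qquad D^*(E,R)=\sum_kq_k\big[\sigma_k^2-\theta_k^*(\sigma_k^2-\lambda^*)^+\big].\tag{11}$$
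Moreover, some optimal solution has at most two classes with $0<\theta_k<1$.

*Proof:* The allocation attains the lower bound obtained by summing (4) at $\lambda=\lambda^*$. See Appendix A. ∎

In Case 1, extra rate lowers the water level and leaves the sampling fractions unchanged. Case 2 has no counterpart in [1]. In this case the water level stays fixed, and extra rate moves sensing energy between classes of equal priority.

Consider the example of [1, Sec. III-B], with $q_1=q_2=1$, $(\sigma_1^2,\sigma_2^2)=(2,1)$, $(\epsilon_1,\epsilon_2)=(3,1)$ and a rate of one bit. Here $\lambda_{12}=\omega(1/2,1/\sqrt2)\approx0.2406$. With thresholds rounded to three decimals, Proposition 1 gives the following.

| Energy | Optimal sampling |
|---|---|
| $E\le0.973$ | Only source 2 is sensed. |
| $0.973<E<1.964$ | Both are partially sensed, and $\theta_2^*$ falls linearly to zero. |
| $1.964\le E\le3$ | Only source 1 is sensed. |
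| $E>3$ | Source 1 is fully sensed, and source 2 is sensed again. |

The two fractions are equal at $E\approx1.565$, in agreement with the numerical value $1.6$ reported in [1].

### B. Structure and Computation of the Solution

For $\sigma_1^2>\dots>\sigma_K^2$, the allocation of [1, Prop. 1] can be described as follows. Spend the energy on classes $1,2,\dots$ in turn, which gives a sampling vector $\bar{\boldsymbol\theta}$. Apply reverse water-filling to the sensed samples, and omit the classes that receive no rate. This rule was proved optimal in [1] when $\epsilon_1\le\dots\le\epsilon_K$. The exact condition is weaker.

**Corollary 1.** Let $\sigma_1^2>\dots>\sigma_K^2$ and let all costs be positive. The allocation of [1, Prop. 1] is optimal for all $(E,R)$ if and only if
$$\epsilon_1/\sigma_1^2\le\dots\le\epsilon_K/\sigma_K^2 .$$
If this condition fails, there is an energy budget for which no single sampling vector is optimal at all rates.

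*Proof:* See Appendix B-A. ∎

Define the *pattern* of an allocation as the pair $(\mathcal F,\mathcal P)$, where $\mathcal F$ and $\mathcal P$ are the sets of fully and partially sensed classes among those with positive rate.

**Proposition 2.** Assume that the variances are distinct, the costs are positive, and no three of the curves $c_k$ pass through a common point.

1. The optimal rates are unique, as are the sampling fractions of the classes with positive rate.
2. Outside finitely many lines in the $(E,R)$ plane, exactly $2K+3I$ optimal patterns occur, each on a set with nonempty interior.
3. For each inversion $(i,j)$, there is an open parallelogram on which $\mathcal P=\{i,j\}$ and $D^*$ is affine, with $\partial D^*/\partial R=-2\lambda_{ij}$.

*Proof:* The patterns with $\mathcal P\ne\emptyset$ correspond to the arcs and crossing points of the curves $c_k$. See Appendix B-B. ∎

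The ordered case thus has $2K$ regimes, while the general case has up to $K(3K+1)/2$. To attain this maximum, choose the costs one at a time so that every pair is inverted, avoiding the finitely many values that create a triple point.

Call a function of one variable *piecewise elementary* if its domain splits into finitely many intervals, on each of which it is built from algebraic operations, exponentials and logarithms. We use the known fact that $W$ is not an elementary function [13].

**Corollary 2.** Let $K=2$, $q_1=q_2=1$, $(\epsilon_1,\epsilon_2)=(2,1)$ and $(\sigma_1^2,\sigma_2^2)=(1+x,1)$. There are budgets $(E,R)$ for which $D^*(E,R)$ is not piecewise elementary in $x\in(0,1)$.

*Proof:* By (6), $\lambda_{12}=-(1-x)/W_{-1}(-(1-x^2)/e)$. The parallelogram of Proposition 2 moves continuously with $x$. Hence there are two points $(E,R)$ and $(E,R')$, with $R\neq R'$, that lie in it for all $x$ in some interval. On that interval,
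$$\lambda_{12}=\frac{D^*(E,R)-D^*(E,R')}{2(R'-R)}.$$
If both distortions were piecewise elementary, $\lambda_{12}$ would be elementary on a subinterval. Substituting $x=\sqrt{1+e\xi}$ would then make $W_{-1}(\xi)$ elementary on an interval, contrary to [13]. ∎

The number of regimes can be quadratic in $K$, but one need not list them to solve a given instance.

**Proposition 3.** Count each arithmetic operation, comparison, random choice of a class, and evaluation of $\exp$, $\ln$ or $W_{-1}$ as one operation. A randomized algorithm finds an exact optimal solution of (1) with $O(K\log K)$ expected operations on every instance.

*Proof:* See Appendix C. ∎

### C. Correlated Components and Multiple Sensing Modes

Now let each source of class $k$ be a memoryless Gaussian vector source with covariance $\Sigma_k$. Different sources remain independent. Each vector is measured in one of finitely many modes. Mode $m$ costs $\epsilon_{km}\ge0$ and returns a linear function of the vector plus independent Gaussian noise, which may be zero. One mode measures nothing and is free. A schedule fixed in advance uses mode $m$ on a fraction $\theta_{km}$ of the vectors, with $\sum_m\theta_{km}=1$. This model covers subsets of correlated components, as well as costs that depend on measurement accuracy.

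Let $s_{kmn}$, $n=1,2,\dots$, be the positive eigenvalues of the covariance of the conditional mean of the vector under mode $m$. We assume that at least one mode has such an eigenvalue. It is optimal to compress this conditional mean [14], so the problem is to minimize
$$\sum_kq_k\Big[\operatorname{tr}\Sigma_k-\sum_{m,n}\theta_{km}s_{kmn}(1-e^{-2r_{kmn}})\Big]\tag{12}$$
over the fractions and the rates $r_{kmn}\ge0$, subject to $\sum q_k\theta_{km}\epsilon_{km}\le E$ and $\sum q_k\theta_{km}r_{kmn}\le R$.

Put $g_{km}(\lambda)=\sum_ng(s_{kmn},\lambda)$. For two modes of one class with different costs, call $(g_{km}-g_{km'})/(\epsilon_{km}-\epsilon_{km'})$ a *slope*. Consider all differences $g_{km}-g_{km'}$ and all differences of two slopes. On each interval into which the eigenvalues divide $(0,\infty)$, every such function has the form $\alpha_0+\alpha_1\lambda+\alpha_2\lambda\ln\lambda$. If $\alpha_2=0$, it is affine. Otherwise it has at most two zeros, of the form
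$$\lambda=\exp\Big(W\big(-\tfrac{\alpha_0}{\alpha_2}e^{\alpha_1/\alpha_2}\big)-\tfrac{\alpha_1}{\alpha_2}\Big),$$
where $W$ ranges over the real branches of the Lambert function.

Redefine $\lambda_1>\dots>\lambda_M$ as the eigenvalues together with all these isolated zeros. Their number is polynomial in the total number of modes and eigenvalues. Let $\boldsymbol\theta^{(p)}$ maximize the linear function $\sum q_k\theta_{km}g_{km}(\lambda)$ over the feasible fractions, at any one $\lambda\in\mathcal J_p$. In (8), use $\rho(\boldsymbol\theta,\lambda)=\sum q_k\theta_{km}\ell(s_{kmn},\lambda)$.

**Proposition 4.** With these definitions, the two cases of Proposition 1 give an optimal solution of (12), with $r_{kmn}^*=\ell(s_{kmn},\lambda^*)$. In (9), the variances are replaced by the eigenvalues $s_{kmn}\ge\lambda_p$, with weights $q_k\theta_{km}^*$.

*Proof:* See Appendix A-C. ∎

## IV. Joint Sensing and Communication: The Arbitrary Variance/Cost/Noise Case

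In this section all costs are positive. For an energy price $0<\beta<\sigma_k^2/\epsilon_k$, let
$$\hat\lambda_k(\beta)=\omega(\sigma_k^2-\beta\epsilon_k,\sigma_k^2).$$
This is the level at which $g_k=\beta\epsilon_k$, so that a sample just repays its sensing cost. Define the entry price and the saturation price of class $k$ as
$$\beta_k^{\rm on}=\frac{-2\sigma_k^2}{N_kW_{-1}(-e^{-1-2\epsilon_k/N_k})},\qquad\beta_k^{\rm full}=\frac{2\sigma_k^2}{N_kz_k^{2\tau+1}},\tag{13}$$
where $z_k>1$ solves $z(z^{2\tau}-1-2\tau\ln z)=2\epsilon_k/N_k$. The root is unique because the left side increases from $0$ to $\infty$ on $[1,\infty)$.

Appendix D shows that $\beta_k^{\rm full}<\beta_k^{\rm on}<\sigma_k^2/\epsilon_k$. Set
$$\big(\theta_k(\beta),P_k(\beta)\big)=\begin{cases}(0,\,0),&\beta\ge\beta_k^{\rm on},\\[4pt]\left(\dfrac{2\tau\ln\big(2\hat\lambda_k/(\beta N_k)\big)}{\ln(\sigma_k^2/\hat\lambda_k)},\ \dfrac{2\hat\lambda_k}{\beta}-N_k\right),&\beta_k^{\rm full}<\beta<\beta_k^{\rm on},\\[12pt]\Big(1,\ \big(2\sigma_k^2N_k^{2\tau}/\beta\big)^{\frac1{2\tau+1}}-N_k\Big),&\beta\le\beta_k^{\rm full},\end{cases}\tag{14}$$
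and let $\bar B(\beta)=\sum_kq_k\big(\epsilon_k\theta_k(\beta)+\tau P_k(\beta)\big)$. For $\beta<\beta_k^{\rm on}$, the third line applies exactly when the fraction in the second is at least one. Thus (14) can be evaluated without finding $z_k$.

**Proposition 5.** Let the variances, costs and noise variances be arbitrary positive numbers. For every $B>0$, the equation $\bar B(\beta)=B$ has a unique solution $\beta^*$, and (14) at $\beta^*$ is the unique optimal solution of (2). Moreover:

1. Each $\theta_k^*$ and $P_k^*$ is nondecreasing in $B$.
2. Class $k$ is sensed if and only if $B>\bar B(\beta_k^{\rm on})$. It is fully sensed if and only if $B\ge\bar B(\beta_k^{\rm full})$.
3. If $\epsilon_i/\sigma_i^2\le\epsilon_j/\sigma_j^2$ and $N_i/\sigma_i^2\le N_j/\sigma_j^2$, then $\theta_i^*\ge\theta_j^*$. If either hypothesis is strict, the fractions are equal only when both are $0$ or both are $1$.

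*Proof:* We apply (4) with a separate water level for each class. See Appendix D. ∎

For ordered parameters, item 3 gives [1, Prop. 2], and the range $B\ge\bar B(\min_k\beta_k^{\rm full})$ gives [1, Prop. 3]. Item 1 distinguishes the two problems, since in the example of Section III-A a larger energy budget can cause a source to be dropped.

## V. Conclusions

The separate sensing/communication problem has a closed-form solution for arbitrary variances and sensing costs. Its only non-elementary ingredients are the levels at which two classes exchange priority, and each is one evaluation of the Lambert function. The same method covers finite menus of linear Gaussian measurements. For positive costs, it also reduces the joint problem to one monotone scalar equation. Data-dependent sensing schedules and sensing costs that vary with the compression rate are not treated here.

## Appendix A: Proof of Propositions 1 and 4

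### A. Overview of the Proof

We work with the lower bound (4), which avoids differentiating $f$ at $\theta_k=0$. Let
$$D_0=\sum_kq_k\sigma_k^2,\qquad G(\boldsymbol\theta,\lambda)=\sum_kq_k\theta_kg_k(\lambda),\qquad\Gamma(\lambda)=\max_{\boldsymbol\theta\in\Theta(E)}G(\boldsymbol\theta,\lambda).$$
A vector attaining $\Gamma(\lambda)$ is called a *maximizer at* $\lambda$. The next lemma shows that it suffices to find a maximizer that uses exactly the available rate.

**Lemma 2.** Suppose that some maximizer $\boldsymbol\theta$ at $\lambda$ has $\rho(\boldsymbol\theta,\lambda)=R$. Then $D^*(E,R)=D_0-\Gamma(\lambda)-2\lambda R$. The optimal solutions of (1) are exactly the maximizers at $\lambda$ with this property, together with the rates $R_k=\theta_k\ell_k(\lambda)$.

*Proof:* By (4), every feasible allocation has distortion at least
$$D_0-G(\boldsymbol\theta,\lambda)-2\lambda\sum_kq_kR_k\ \ge\ D_0-\Gamma(\lambda)-2\lambda R.$$
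Equality holds throughout exactly under the stated conditions, and by assumption these can be met. ∎

Computing $\Gamma(\lambda)$ is a fractional knapsack problem. Filling the active classes in increasing order of $c_k(\lambda)$ gives a maximizer [9]. By linear programming duality, $\boldsymbol\theta\in\Theta(E)$ is a maximizer if and only if there is a $\beta\ge0$ such that
$$\theta_k=1\text{ if }g_k(\lambda)>\beta\epsilon_k,\qquad\theta_k=0\text{ if }g_k(\lambda)<\beta\epsilon_k,\qquad\beta\Big(E-\sum_kq_k\epsilon_k\theta_k\Big)=0.\tag{15}$$
The same $\beta$ then works for all maximizers at $\lambda$.

The function $\Gamma$ is a maximum of convex functions. If $\boldsymbol\theta$ is a maximizer at $\lambda$, then $-2\rho(\boldsymbol\theta,\lambda)=\partial G/\partial\lambda$ is a subgradient of $\Gamma$ there. Subgradients are monotone, so maximizers $\boldsymbol\theta$ at $\lambda$ and $\boldsymbol\theta'$ at $\lambda'$ satisfy
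$$\lambda<\lambda'\quad\Longrightarrow\quad\rho(\boldsymbol\theta,\lambda)\ge\rho(\boldsymbol\theta',\lambda').\tag{16}$$

### B. Meeting the Rate Constraint

By Lemma 1 and the knapsack rule, $\boldsymbol\theta^{(p)}$ is a maximizer at every $\lambda\in\mathcal J_p$. By continuity, it is also a maximizer at the positive endpoints of $\mathcal J_p$. At all these levels,
$$\rho(\boldsymbol\theta^{(p)},\lambda)=\frac12\sum_kq_k\theta_k^{(p)}\ln(\sigma_k^2/\lambda).\tag{17}$$
Since $E>0$, we have $\boldsymbol\theta^{(p)}\ne\mathbf0$. Thus (17) is strictly decreasing in $\lambda$, and $a_p<b_p$. For $p=M$, it tends to infinity as $\lambda\to0$. Since $\lambda_1$ is the largest variance, $a_1=0$.

Apply (16) to $\boldsymbol\theta^{(p+1)}$ with $\lambda\uparrow\lambda_{p+1}$ and to $\boldsymbol\theta^{(p)}$ with $\lambda'\downarrow\lambda_{p+1}$. This gives $a_{p+1}\ge b_p$. The two cases therefore cover every $R>0$.

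In Case 1, (17) equals $R$ at a positive level in the closure of $\mathcal J_p$. Solving for that level gives (9).

In Case 2, both $\boldsymbol\theta^{(p)}$ and $\boldsymbol\theta^{(p+1)}$ are maximizers at $\lambda_{p+1}$, so their convex combination (10) is one too. Since $\rho$ is linear in $\boldsymbol\theta$, we have $\rho(\boldsymbol\theta^*,\lambda_{p+1})=R$.

In both cases Lemma 2 proves optimality, and substitution into $f$ gives (11).

For the last claim, consider the vectors in $[0,1]^K$ that use the same energy as $\boldsymbol\theta^*$ and satisfy $\rho(\boldsymbol\theta,\lambda^*)=R$. They form a polytope in $\Theta(E)$ that contains $\boldsymbol\theta^*$. Hence $G(\cdot,\lambda^*)$ attains the value $\Gamma(\lambda^*)$ at a vertex, which is optimal by Lemma 2. A vertex of a cube cut by two linear equations has at most two coordinates in $(0,1)$. ∎

### C. Multiple Sensing Modes

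Applying (3) to each eigenvalue shows that $D_0-\Gamma(\lambda)-2\lambda R$ is a lower bound on (12), where now $D_0=\sum_kq_k\operatorname{tr}\Sigma_k$ and $G=\sum q_k\theta_{km}g_{km}$. A maximizer with $\rho=R$ attains the bound with $r_{kmn}=\ell(s_{kmn},\lambda)$. Inequality (16) holds as before.

By duality, a feasible $\boldsymbol\theta$ is a maximizer at $\lambda$ if and only if there is a $\beta\ge0$ with two properties: each class uses only modes that maximize $g_{km}(\lambda)-\beta\epsilon_{km}$, and the energy constraint is tight if $\beta>0$. The maximizing modes are determined by the position of $\beta$ relative to the slopes and by the signs of the differences $g_{km}-g_{km'}$.

For $\lambda,\lambda'\in\mathcal J_p$, these signs agree. The slopes and the number $0$ also stand in the same order, including ties. Hence for any $\beta\ge0$ at $\lambda$, there is a $\beta'\ge0$ in the same position at $\lambda'$, with $\beta'=0$ exactly when $\beta=0$. It follows that $\boldsymbol\theta^{(p)}$ is a maximizer throughout $\mathcal J_p$.

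Since $E>0$, we have $\Gamma>0$ on $\mathcal J_p$. Thus $\boldsymbol\theta^{(p)}$ gives positive weight to some eigenvalue $s_{kmn}\ge\lambda_p$. The verification of the two cases in Appendix A-B now applies, with (17) summed over these eigenvalues. ∎

## Appendix B: Proof of Corollary 1 and Proposition 2

Throughout this appendix, $\sigma_1^2>\dots>\sigma_K^2$ and all costs are positive.

### A. The Ordered Rule

If $\epsilon_k/\sigma_k^2$ is nondecreasing, there are no inversions. By Lemma 1, $c_i<c_j$ for all active $i<j$. Thus $\boldsymbol\theta^{(p)}$ is $\bar{\boldsymbol\theta}$ truncated to the first $p$ classes, and $b_p=a_{p+1}$. Proposition 1 then gives the allocation of [1, Prop. 1].

Otherwise, choose $k$ with $\epsilon_k/\sigma_k^2>\epsilon_{k+1}/\sigma_{k+1}^2$, and let $E=\sum_{j\le k}q_j\epsilon_j$. Then $\bar{\boldsymbol\theta}$ is the indicator vector of $\{1,\dots,k\}$, and it is the only maximizer at $\lambda=\sigma_{k+1}^2$. By Lemma 2, it is the only optimal sampling vector at $R=\rho(\bar{\boldsymbol\theta},\sigma_{k+1}^2)$.

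As $R\to\infty$, the least distortion attainable with a fixed $\boldsymbol\theta$ tends to $\sum_jq_j\sigma_j^2(1-\theta_j)$. Starting from $\bar{\boldsymbol\theta}$, move a small energy $\delta$ from class $k$ to class $k+1$. This lowers the limit by $\delta(\sigma_{k+1}^2/\epsilon_{k+1}-\sigma_k^2/\epsilon_k)>0$. Hence $\bar{\boldsymbol\theta}$ is not optimal for large $R$, which proves both remaining claims. ∎

### B. Counting the Patterns

Let $\gamma_k=g_k/\epsilon_k$, which equals $1/c_k$ on $(0,\sigma_k^2)$ and vanishes beyond it. Fix $(E,R)$, take $\lambda=\lambda^*$ from Proposition 1, and take $\beta$ from (15). By Lemma 2, every optimal solution satisfies (15), $\rho(\boldsymbol\theta,\lambda)=R$ and $R_k=\theta_k\ell_k(\lambda)$.

If $\beta=0$, all active classes are fully sensed and the others receive no rate. The pattern is $(\{1,\dots,l\},\emptyset)$ for some $1\le l\le K$.

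If $\beta>0$, all the energy is used. Let $\mathcal F_0=\{k:\gamma_k(\lambda)>\beta\}$ and $\mathcal T=\{k:\gamma_k(\lambda)=\beta\}$. By assumption, $|\mathcal T|\le2$. Classes in $\mathcal F_0$ are fully sensed, and classes outside $\mathcal F_0\cup\mathcal T$ are not sensed.

- If $\mathcal T=\{k\}$, the energy equation determines $\theta_k$.
- If $\mathcal T=\{i,j\}$ with $i<j$, Lemma 1 shows that $(i,j)$ is an inversion and $\lambda=\lambda_{ij}$. The energy and rate equations define an affine map $(\theta_i,\theta_j)\mapsto(E,R)$ with determinant $q_iq_j(\epsilon_i\ell_j-\epsilon_j\ell_i)>0$. They therefore determine both fractions.

This proves item 1.

Remove the lines on which $E$ is a subset sum of the numbers $q_k\epsilon_k$. Also remove the lines bounding the $I$ parallelograms that are the images of $[0,1]^2$ under the affine maps above. At any remaining point with $\beta>0$, the set $\mathcal T$ is nonempty and its fractions lie in $(0,1)$. The pattern is then $(\mathcal F_0,\mathcal T)$.

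The $I$ crossing points cut the positive parts of the $K$ curves $\gamma_k$ into $K+2I$ open arcs. The set $\mathcal F_0$ is constant along an arc. Different arcs of one curve have different sets $\mathcal F_0$, because every other curve changes sides at most once. We have thus listed $K$ patterns with $\mathcal P=\emptyset$, $K+2I$ with $|\mathcal P|=1$, and $I$ with $|\mathcal P|=2$, all distinct.

It remains to show that each occurs on an open set. In each of the following constructions, (15) and Lemma 2 certify optimality.

- For the pattern $(\{1,\dots,l\},\emptyset)$, take $\beta=0$, $E>\sum_{j\le l}q_j\epsilon_j$ and $R=\sum_{j\le l}q_j\ell_j(\lambda)$. Here $\lambda$ ranges over $(\sigma_{l+1}^2,\sigma_l^2)$, with $\sigma_{K+1}^2=0$.
- For an arc of $\gamma_k$, let $(\lambda,\beta)$ range over the arc and $\theta_k$ over $(0,1)$. Let $(E,R)$ be the resources used. Then $E$ is an increasing affine function of $\theta_k$ alone, while $R$ is continuous in both variables and strictly decreasing in $\lambda$. These budgets fill an open set.
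- For a crossing point, let $(\theta_i,\theta_j)$ range over $(0,1)^2$. The resources used fill an open parallelogram.

This proves item 2. On such a parallelogram, $\lambda^*=\lambda_{ij}$ and $\boldsymbol\theta^*$ is affine in $(E,R)$, so $D^*$ is affine by (11). Since $\Gamma$ does not depend on $R$, Lemma 2 gives $\partial D^*/\partial R=-2\lambda_{ij}$. ∎

## Appendix C: Proof of Proposition 3

First sort the classes and merge those with identical $(\sigma_k^2,\epsilon_k)$. By the proof of Lemma 1, two distinct classes with positive costs can then tie only at a level $\lambda_{ij}$.

### A. Testing a Level

A *test* at $\lambda$ computes the least and greatest values, $\rho^-$ and $\rho^+$, of $\rho(\boldsymbol\theta,\lambda)$ over the maximizers at $\lambda$. By (15), these are attained by the knapsack rule, with ties among positive-cost classes broken by increasing and by decreasing $\ell_k/\epsilon_k$, respectively. For $n$ classes this takes $O(n)$ operations: select the median class in linear time, total the energy needed by the classes before it, and continue in the half where the energy runs out.

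If $\rho^-\le R\le\rho^+$, a convex combination of the two maximizers satisfies Lemma 2, and the algorithm stops. Otherwise, (16) shows that $\lambda^*<\lambda$ if $R>\rho^+$ and that $\lambda^*>\lambda$ if $R<\rho^-$.

### B. Eliminating Classes

We maintain an open interval $\mathcal J$ containing $\lambda^*$. Bisection over the variances, using $O(\log K)$ tests, makes the active set constant on $\mathcal J$. Fix the inactive classes at $0$ and the active zero-cost classes at $1$. Call the others *undecided*.

Suppose that $n$ classes are undecided, and let $E'$ be the uncommitted energy. Choose an undecided class $k$ uniformly at random. Compute its crossing levels with the other undecided classes, sort them, and bisect until none lies in $\mathcal J$. Every other undecided class is now strictly before $k$ throughout $\mathcal J$, or strictly after it. Let $S$ be the energy needed to sense fully those before $k$.

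- If $E'\le S$, fix $k$ and the classes after it at $0$.
- If $E'\ge S+q_k\epsilon_k$, fix $k$ and the classes before it at $1$.
- Otherwise, fix the classes before $k$ at $1$, those after it at $0$, and $\theta_k=(E'-S)/(q_k\epsilon_k)$.

These values are shared by all maximizers at all levels in $\mathcal J$. The contribution of the fixed classes to $\rho$ is determined by the running sums $\sum q_j\theta_j$ and $\sum q_j\theta_j\ln\sigma_j^2$. Tests therefore involve only the undecided classes, and a round costs $O(n\log(n+1))$. When no class is undecided, (9) and (11) give the solution.

The rank of $k$ among the undecided classes, in the order at $\lambda^*$, is uniform. With probability at least $1/2$, a round therefore leaves at most $3n/4$ classes undecided. The expected total cost is $\sum_{i\ge0}O\big((3/4)^iK\log K\big)=O(K\log K)$. ∎

## Appendix D: Proof of Proposition 5

### A. One Class at a Fixed Price

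Fix $\beta>0$ and drop the class index. For any $\lambda>0$, (4) gives
$$\sigma^2f\big(\theta,\tau\ln(1+P/N)\big)+\beta(\epsilon\theta+\tau P)\ \ge\ \sigma^2+\theta\big(\beta\epsilon-g(\lambda)\big)+\tau\big[\beta P-2\lambda\ln(1+P/N)\big].\tag{18}$$
Suppose that, for some $\lambda$, a pair $(\theta,P)$ satisfies the following conditions:

- (a) $\tau\ln(1+P/N)=\theta\ell(\lambda)$;
- (b) $P=(2\lambda/\beta-N)^+$;
- (c) $\theta$ minimizes $\theta(\beta\epsilon-g(\lambda))$ over $[0,1]$.

Then it gives equality in (18) and minimizes the right side, so it minimizes the left side. Any other minimizer must satisfy (a)–(c) with the same $\lambda$. Condition (b) determines $P$. If $\ell(\lambda)>0$, then (a) determines $\theta$. If $\ell(\lambda)=0$, then $g(\lambda)=0$ and (c) gives $\theta=0$. The minimizer is therefore unique.

On $(0,\sigma^2/\epsilon)$, the level $\hat\lambda(\beta)$ decreases continuously and strictly from $\sigma^2$ to $0$. Put
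$$z(\beta)=\frac{2\hat\lambda}{\beta N},\qquad y(\beta)=\frac{\sigma^2}{\hat\lambda},\qquad\phi(\beta)=\frac{2\tau\ln z(\beta)}{\ln y(\beta)}.$$
Then $z$ decreases strictly from $\infty$ to $0$, and $y>1$ increases strictly. Dividing $g(\hat\lambda)=\beta\epsilon$ by $\hat\lambda$, and using the definitions, gives
$$y-1-\ln y=\frac{2\epsilon}{Nz},\qquad\beta=\frac{2\sigma^2}{Nyz}.\tag{19}$$
There is exactly one price with $z=1$, and (19) identifies it as $\beta^{\rm on}$. On $(0,\beta^{\rm on}]$, the function $\phi$ decreases strictly from $\infty$ to $0$. It equals $1$ exactly when $y=z^{2\tau}$, and (19) identifies that price as $\beta^{\rm full}$. Hence $\beta^{\rm full}<\beta^{\rm on}<\sigma^2/\epsilon$.

We now verify (a)–(c) for each line of (14).

- If $\beta\ge\beta^{\rm on}$, take $\lambda=\beta N/2$. Then $g(\lambda)\le g(\beta^{\rm on}N/2)=\beta^{\rm on}\epsilon\le\beta\epsilon$, so $(0,0)$ satisfies all three conditions.
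- If $\beta^{\rm full}<\beta<\beta^{\rm on}$, take $\lambda=\hat\lambda$. Then $P=N(z-1)>0$ and $\theta=\phi\in(0,1)$ satisfy (a) and (b). Condition (c) holds because $g(\lambda)=\beta\epsilon$.
- If $\beta\le\beta^{\rm full}$, let $\zeta=(2\sigma^2/(\beta N))^{1/(2\tau+1)}>1$ and take $\lambda=\sigma^2\zeta^{-2\tau}$. Then $\theta=1$ and $P=N(\zeta-1)$ satisfy (a) and (b). This level increases with $\beta$ and equals $\hat\lambda$ at $\beta^{\rm full}$. Hence $g(\lambda)\ge\beta^{\rm full}\epsilon\ge\beta\epsilon$, which gives (c).

### B. Meeting the Energy Constraint

By the above, $\theta_k(\beta)$ and $P_k(\beta)$ are continuous and nonincreasing. Moreover, $P_k$ is strictly decreasing on $(0,\beta_k^{\rm on}]$ and unbounded as $\beta\to0$. Thus $\bar B$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\max_k\beta_k^{\rm on}]$, and it vanishes afterwards. So $\beta^*$ exists, is unique, and decreases with $B$.

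The allocation (14) at $\beta^*$ uniquely minimizes distortion plus $\beta^*$ times energy, and it uses energy exactly $B$. Every other feasible allocation therefore has strictly larger distortion. Items 1 and 2 follow from the monotonicity just shown.

For item 3, note that $y$ is a strictly increasing function of $\beta\epsilon/\sigma^2$ alone, since $1-(1+\ln y)/y=\beta\epsilon/\sigma^2$. Also $z=2\sigma^2/(\beta Ny)$. At a fixed price, $\phi$ is therefore strictly decreasing in each of $\epsilon/\sigma^2$ and $N/\sigma^2$ wherever it is positive. The claim follows because $\theta=\min\{1,\phi^+\}$ for $\beta\epsilon<\sigma^2$, and $\theta=0$ otherwise. ∎
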